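\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\alph*),leftmargin=2.5em,itemsep=4pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cm}{\mathcal{C}_-}
\newcommand{\Cp}{\mathcal{C}_+}

\begin{document}

\title[Log-monotonicity between the even exponents]{Khintchine-type inequalities between the even exponents: a cube-root law for log-monotone distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be a weighted sum of independent copies of a symmetric random variable $X$, and suppose $k!\,\E[X^{2k}]/(2k)!$ is log-concave or log-convex in $k$. For even integers $p$, four sharp comparisons between $\norm{S}_p$ and $\norm{S}_2$ are known, two for each class. We show that each of the four fails, for some $X$, at every other real $p>2$. We also determine the worst possible failure up to absolute constants in the exponent. As $p\to\infty$ through the odd integers, each inequality between $p$th powers must be corrected by a factor $1+\exp(-\Theta(p^{1/3}))$, and such a factor suffices. Our bounds continue to match as $p$ approaches an even integer. For $2<p<8$ we find the two optimal Gaussian comparison constants exactly, in terms of Gauss--Hermite quadrature.
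\end{abstract}

\maketitle

\section{Introduction}

\subsection{Foreword}
Throughout, $X$ is a symmetric random variable which has finite moments of all orders and is not almost surely zero. Let $X_1,\ldots,X_n$ be iid copies of $X$, let $a\in\mathbb{R}^n$ be a unit vector, and put $S=\sum_ia_iX_i$. We write $G$ for a standard Gaussian and $\gamma_p=\norm{G}_p$. Let $\Cm$ and $\Cp$ be the classes of those $X$ for which
\[
r_k(X)=\frac{k!\,\E[X^{2k}]}{(2k)!},\qquad k\geq0,
\]
is log-concave and log-convex, respectively. The members of $\Cm$ are the \emph{ultra sub-Gaussian} variables of Nayar and Oleszkiewicz \cite{NO}. They include random signs and all type-$\mathscr{L}$ variables \cite{HNT}. The class $\Cp$ contains the Gaussian mixtures with finite moments.

Ch\'avez and Sheng \cite[Theorem 1.5]{CS} proved that, for every even integer $p\geq2$,
\begin{equation}\label{eq:CS}
\begin{aligned}
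\norm{X}_p\leq\norm{S}_p\leq\gamma_p\norm{S}_2&\qquad\text{if }X\in\Cm,\\
\gamma_p\norm{S}_2\leq\norm{S}_p\leq\norm{X}_p&\qquad\text{if }X\in\Cp.
\end{aligned}
\end{equation}
The Gaussian bound in the first line goes back to \cite{NO}. Ch\'avez and Sheng also strengthened all four inequalities by stability terms, and showed that $\norm{S}_p$ is Schur-monotone in $(a_1^2,\ldots,a_n^2)$.

The standard examples do not need $p$ to be even. The relevant line of \eqref{eq:CS} holds for all real $p\geq2$ for random signs \cite{Haagerup}, uniform variables \cite{LO} and Gaussian mixtures \cite{ENT}. Gaussian bounds for real $p\geq3$ are known for a subclass of the type-$\mathscr{L}$ variables \cite[Theorem 5]{HNT} and for three-point laws with an atom of mass at most $\frac12$ at the origin \cite{HT}. For random signs, stability holds for real $p\geq3$ \cite{Jakimiuk}, and the optimal Gaussian stability constant is known for $p\geq4$ \cite{GQ}.

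One may therefore ask what log-monotonicity alone says about the remaining exponents. Interpolating by H\"older's inequality loses a factor $1+O(1/p)$ in the Gaussian comparisons of $p$th moments. We are not aware of a better estimate for either class. We prove that some loss is unavoidable, and that its true size at odd $p$ is a stretched exponential.

\begin{definition}
For real $p\geq2$, define
\begin{align*}
A_p&=\sup_{X\in\Cm}\frac{\norm{S}_p^p}{\gamma_p^p\norm{S}_2^p},&
A_p'&=\sup_{X\in\Cm}\frac{\norm{X}_p^p}{\norm{S}_p^p},\\
B_p&=\sup_{X\in\Cp}\frac{\gamma_p^p\norm{S}_2^p}{\norm{S}_p^p},&
B_p'&=\sup_{X\in\Cp}\frac{\norm{S}_p^p}{\norm{X}_p^p},
\end{align*}
in which the suprema also run over all $n$ and all unit vectors $a\in\mathbb{R}^n$.
\end{definition}

By \eqref{eq:CS}, all four constants equal $1$ when $p$ is even. From now on $p>2$ is not an even integer, and we write
\[
p=2s,\qquad s=m+\theta,\qquad m\in\{1,2,\ldots\},\qquad 0<\theta<1.
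\]
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Lower bounds}
The following quantities govern the failure of \eqref{eq:CS}.

\begin{definition}
Put
\[
\ell_A=\log\frac1{\theta(1-\theta)},\qquad \ell_B=\log\frac4\theta,\qquad D(\ell)=\ell^{2/3}(s+\ell)^{1/3}.
\]
Note that $\ell_A,\ell_B>1$.
\end{definition}

Our first theorem is proved in Section \ref{sec:Lower}.

\begin{theorem}\label{thm:Lower}
There is an absolute constant $C$ such that the following bounds hold for every real $p>2$ which is not an even integer.
\begin{enumerate}
\item $A_p'\geq A_p\geq1+e^{-CD(\ell_A)}$;
\item $B_p'\geq B_p\geq1+e^{-CD(\ell_B)}$.
\end{enumerate}
\end{theorem}

Thus, among real $p\geq2$, each inequality in \eqref{eq:CS} holds throughout its class if and only if $p$ is an even integer. The Schur-monotonicity and stability theorems of \cite{CS} imply \eqref{eq:CS}, so they cannot be extended to any further exponent $p>2$ either.

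\subsection{Upper bounds}
In Section \ref{sec:Upper} we show that Theorem \ref{thm:Lower} is optimal apart from the constants.

\begin{theorem}\label{thm:Upper}
There are absolute constants $c,C>0$ such that the following bounds hold for every real $p>2$ which is not an even integer.
\begin{enumerate}
\item $A_p\leq A_p'\leq1+Ce^{-cD(\ell_A)}$;
\item $B_p\leq B_p'\leq1+Ce^{-cD(\ell_B)}$.
\end{enumerate}
\end{theorem}

In particular, if $p\geq3$ is an odd integer and $K_p$ is any of the four constants, then
\[
e^{-Cp^{1/3}}\leq K_p-1\leq Ce^{-cp^{1/3}}.
\]
The two classes behave differently near the even integers. The constants $A_p$ and $A_p'$ tend to $1$ from either side. The constants $B_p$ and $B_p'$ tend to $1$ from the right, but not from the left.

\subsection{Exact constants}
For $N\geq2$, let $H_N$ be the $N$-point \emph{Gauss--Hermite variable}. It is supported on the zeros of the monic Hermite polynomial $\He_N$, and its moments agree with those of $G$ up to order $2N-1$. For instance, $H_2$ is a random sign.

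\begin{theorem}\label{thm:Exact}
Suppose $2<p<8$ and $p\neq4,6$. Let $m=\lfloor p/2\rfloor$. Then
\begin{enumerate}
\item $A_p=\norm{H_{m+2}}_p^p/\gamma_p^p$;
\item $B_p=\gamma_p^p/\norm{H_{m+1}}_p^p$.
\end{enumerate}
\end{theorem}

For example, $A_3=\sqrt{3\pi/8}$ and $B_3=\sqrt{8/\pi}$. The range $2<p<4$ is elementary, since there the upper bounds are instances of H\"older's inequality.

\subsection{Outline of the paper}
Section \ref{sec:Moments} collects facts about normalized moments. Section \ref{sec:GH} shows that every $H_N$ is ultra sub-Gaussian and proves Theorem \ref{thm:Exact}, using the classical Chebyshev--Markov method of one-sided interpolation \cite{KS}. This gives counterexamples at every non-even $p$, but the estimate obtained is exponentially small in $p$. To reach the scale $\exp(-p^{1/3})$, Section \ref{sec:Lower} perturbs the Gaussian density so that the perturbation of the normalized moments is convex on the integers, yet dips between $m$ and $m+1$. Section \ref{sec:Upper} interpolates the moment function at quadratically spaced integers. Section \ref{sec:Closing} lists open questions.

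Two devices are borrowed from the polynomial approximation of Boolean functions. Multiplying a Chebyshev polynomial by a factor with consecutive integer zeros appears in work of Kahn, Linial and Samorodnitsky \cite{KLS}. Lagrange weights at quadratically spaced integers were used by \v{S}palek \cite{Spalek} and by Bun and Thaler \cite{BT}. Our Lemma \ref{lem:Nodes} is of this kind, and is related to the inequality of Coppersmith and Rivlin \cite{CR}.

\section{Normalized moments}\label{sec:Moments}

For real $z\geq0$, define
\[
g(z)=\E|G|^{2z}=\frac{2^z\Gamma(z+\frac12)}{\sqrt\pi},\qquad M_X(z)=\frac{\E|X|^{2z}}{g(z)},
\]
with $M_X(0)=1$. Since $M_X(k)=2^kr_k(X)$, we may use $M_X(k)$ to test membership in $\mathcal{C}_\pm$. If $X$ has unit variance, then $M_X(0)=M_X(1)=1$. In this case the sequence $M_X(k)$ is nonincreasing for $X\in\Cm$, and it is nondecreasing and convex for $X\in\Cp$.

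Independent symmetric variables satisfy
\[
M_{X+Y}(k)=\sum_j\binom kjM_X(j)M_Y(k-j).
\]
Binomial convolution of positive sequences preserves log-concavity \cite{Walkup} (see also \cite{NO}) and log-convexity \cite{DP}. Hence $S$ belongs to the same class as $X$, and
\begin{equation}\label{eq:Single}
A_p=\sup_{X\in\Cm}\frac{M_X(s)}{M_X(1)^s},\qquad B_p=\sup_{X\in\Cp}\frac{M_X(1)^s}{M_X(s)}.
\end{equation}
For equal weights, $\norm{S}_p\to\gamma_p\norm{X}_2$ as $n\to\infty$. Together with \eqref{eq:Single}, this proves $A_p\leq A_p'$ and $B_p\leq B_p'$.

It is convenient to read the moment expansion of \cite{CS} probabilistically. Throw balls independently into $n$ boxes, choosing box $i$ with probability $a_i^2$. Let $\alpha_i$ count the balls in box $i$ after $k$ throws. Then
\begin{equation}\label{eq:Balls}
M_S(k)=\E[\Pi_k],\qquad\text{in which}\qquad\Pi_k=\prod_iM_X(\alpha_i).
\end{equation}

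Our first lemma shows that log-convexity beyond order $p$ is essentially no constraint.

\begin{lemma}\label{lem:Tail}
Let $M=M_X$. Suppose $M(k)^2\leq M(k-1)M(k+1)$ for $1\leq k\leq m-1$, and $K=\sup_{k\geq1}M(k)/M(k-1)$ is finite. Then $B_p\geq M(1)^s/M(s)$.
\end{lemma}

\begin{proof}
Fix $t\in(s,m+1)$. Mix the laws of $X$ and $\sqrt R\,G$ with weights proportional to $1$ and $R^{-t}$. The normalized moments of the mixture are $\widetilde M(z)/(1+R^{-t})$, in which $\widetilde M(z)=M(z)+R^{z-t}$. They converge to $M(z)$ for $z\leq s$ as $R\to\infty$.

The sequence $\widetilde M(k)$ is log-convex at each $k\leq m-1$ by Cauchy--Schwarz. If $k\geq m$ and $R\geq4K$, then
\begin{align*}
\widetilde M(k-1)\widetilde M(k+1)-\widetilde M(k)^2
&\geq R^{k-t}\big(RM(k-1)-2M(k)\big)-M(k)^2\\
&\geq M(k)\Big(\frac{R^{k+1-t}}{2K}-K^k\Big).
\end{align*}
For large $R$ this is nonnegative for all $k\geq m$ simultaneously, so the mixture belongs to $\Cp$. Now apply \eqref{eq:Single}.
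\end{proof}

\section{Gauss--Hermite examples}\label{sec:GH}

Let $x_1,\ldots,x_N$ be the zeros of $\He_N$. We use the standard facts \cite{Szego}
\[
x_i^2\leq4N,\qquad\E[\He_N(G)^2]=N!,\qquad\E[G^2\He_N(G)^2]=(2N+1)N!.
\]
The second one gives $\E[G^{2N}]-\E[H_N^{2N}]=N!$.

\begin{lemma}\label{lem:GH}
We have $H_N\in\Cm$ for every $N\geq2$.
\end{lemma}

\begin{proof}
Let $\mu_k=\E[H_N^{2k}]$. The functional $u\mapsto\E[u'(H_N)-H_Nu(H_N)]$ vanishes on polynomials of degree at most $2N-2$ and on multiples of $\He_N^2$. Its value on $x^{2N-1}$ is $N!$. It is therefore $N!$ times the divided difference at $x_1,x_1,\ldots,x_N,x_N$. Divided differences of monomials are complete homogeneous symmetric polynomials of the nodes. Taking $u=x^{2k+1}$ and pairing $x_i$ with $-x_i$, we obtain
\[
(2k+1)\mu_k-\mu_{k+1}=N!\,[t^{k+1-N}]\prod_{x_i>0}(1-x_i^2t)^{-2}.
\]
Let $y=\max_ix_i^2$ and write the product as $(1-yt)^{-2}\sum_{j\geq0}e_j(yt)^j$, in which $e_j\geq0$. Division by $(2k+1)\mu_k$ yields
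\[
1-\frac{M_{H_N}(k+1)}{M_{H_N}(k)}=N!\,y^{1-N}\cdot\frac{y^k}{\mu_k}\cdot\sum_{j\geq0}e_j\frac{(k+2-N-j)_+}{2k+1}.
\]
The last two factors are nonnegative and nondecreasing in $k$.
\end{proof}

Let $N\in\{m+1,m+2\}$. Let $P_N(y)=\sum_{k<N}c_ky^k$ interpolate $y^s$ at $x_1^2,\ldots,x_N^2$, counted with multiplicity. The positive nodes are double, and $0$ is a simple node when $N$ is odd. The remainder formula reads
\begin{equation}\label{eq:Remainder}
|x|^p-P_N(x^2)=\binom sN\zeta(x)^{s-N}\He_N(x)^2,\qquad0<\zeta(x)\leq4N+x^2.
\end{equation}
The binomial coefficient is positive for $N=m+1$ and negative for $N=m+2$. Moreover,
\begin{equation}\label{eq:Exactness}
\E[P_N(G^2)]=\E[P_N(H_N^2)]=\E|H_N|^p.
\end{equation}

\begin{lemma}\label{lem:Crude}
For every non-even $p>2$,
\[
A_p\geq M_{H_{m+2}}(s)\geq1+\frac{\theta(1-\theta)}{2^s(19s)^2},\qquad
\frac1{B_p}\leq M_{H_{m+1}}(s)\leq1-\frac{\theta}{2^s(19s)^2}.
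\]
\end{lemma}

\begin{proof}
The comparison with $A_p$ follows from Lemma \ref{lem:GH}. The comparison with $B_p$ follows from Lemma \ref{lem:Tail}, because $H_{m+1}$ is bounded and $M_{H_{m+1}}(k)=1$ for $k\leq m$.

Put $x=G$ in \eqref{eq:Remainder} and apply Jensen's inequality with the weight $\He_N(G)^2/N!$. We find that $g(s)-\E|H_N|^p$ has the sign of $\binom sN$, and has modulus at least
\[
N!\,\Big|\binom sN\Big|\,(6N+1)^{s-N}\geq N!\,\Big|\binom sN\Big|\,(19s)^{-2}.
\]
Here $N!\,|\binom sN|$ is at least $\theta\,\Gamma(s+1)$ if $N=m+1$, and at least $\theta(1-\theta)\Gamma(s+1)$ if $N=m+2$. Finally, $g(s)\leq2^s\Gamma(s+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Exact}}
By Lemma \ref{lem:Crude}, only the upper bounds remain. We use \eqref{eq:Single} and assume $X$ has unit variance.

For (a), let $N=m+2$ and $\delta_k=1-M_X(k)$, so that $0=\delta_0=\delta_1\leq\delta_2\leq\cdots$. Relations \eqref{eq:Remainder} and \eqref{eq:Exactness} give
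\[
\E|X|^p\leq\E[P_N(X^2)]=\E|H_N|^p-\sum_{k=2}^{m+1}c_kg(k)\delta_k.
\]
The function $P_N(y)-y^s$ has $2\lfloor N/2\rfloor$ positive zeros, counted with multiplicity, and at most $2\lfloor N/2\rfloor+1$ terms. By Descartes' rule for real exponents, its coefficients alternate in sign. Hence $c_m,c_{m+1}>0$, which settles $m\leq2$.

If $m=3$, then the sum is at least $\delta_2(3c_2+15c_3+105c_4)$. The positive nodes are $y_1=5-\sqrt{10}$ and $y_2=5+\sqrt{10}$. The first four derivatives of $y^s$ are positive on $(0,\infty)$, so Newton's formula writes $P_5$ as a positive combination of
\[
y,\qquad y(y-y_1),\qquad y(y-y_1)^2,\qquad y(y-y_1)^2(y-y_2).
\]
On these polynomials, $3c_2+15c_3+105c_4$ equals $0$, $3$, $6\sqrt{10}-15$ and $75-15\sqrt{10}$. All four values are nonnegative, which proves (a).

For (b), let $N=m+1$ and $\delta_k=M_X(k)-1$. Convexity gives $\delta_3\geq2\delta_2\geq0$. Now
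\[
\E|X|^p\geq\E|H_N|^p+\sum_{k=2}^mc_kg(k)\delta_k,
\]
and the leading coefficient $c_m$ is positive. This settles $m\leq2$. If $m=3$, then the nodes are $3\pm\sqrt6$, and Newton's formula gives $c_2\geq-(9-\sqrt6)c_3$. Therefore, $3c_2\delta_2+15c_3\delta_3\geq3\delta_2(c_2+10c_3)\geq0$. \qed

\section{Proof of Theorem \ref{thm:Lower}}\label{sec:Lower}

We treat the two parts in parallel. In part (a), let $\ell=\ell_A$ and call every integer \emph{admissible}. In part (b), let $\ell=\ell_B$ and call the integers $k\leq m$ admissible.

\begin{lemma}\label{lem:Kernel}
Let $J\geq50\ell$ be an even integer and let $d\geq1$ be an integer. There is a signed measure $\sigma$ on $[0,32/d]$, of total variation at most $e^{6Jd}$, such that $\Psi(t)=\int e^{tv}\,d\sigma(v)$ satisfies
\[
\Psi(0)=-1,\qquad\sum_{j\geq1}(j+1)|\Psi(-j)|\leq\frac12,\qquad\Psi(k-s)\geq0\quad\text{for admissible }k.
\]
\end{lemma}

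\begin{proof}
Let $\beta=J/16$ and $L=\beta d^2$. With $T_d$ the Chebyshev polynomial, define
\[
R(t)=\beta\,\frac{T_d(2e^{t/L}-1)-1}{2t}.
\]
Recall that $|T_d|\leq1$ and $|T_d'|\leq T_d'(1)=d^2$ on $[-1,1]$. Hence $R(0)=1$, $R\geq0$ on $\mathbb{R}$, and
\begin{equation}\label{eq:R}
R(-j)\leq\min(1,\beta/j)\qquad\text{for }j\geq1.
\end{equation}
Let $\nu_0=0$ in part (a) and $\nu_0=1$ in part (b). Put $\tau_\nu=m+1-\nu-s$ and
\[
Q(t)=\prod_{\nu=\nu_0}^{J-1}\Big(1-\frac t{\tau_\nu}\Big),\qquad\Psi=-QR^{2J}.
\]
Clearly $\Psi(0)=-1$. Let $k$ be admissible with $Q(k-s)\neq0$. If $k<m+2-J$, then exactly $J-1$ factors of $Q(k-s)$ are negative. Otherwise we are in part (a) with $k>m+1$, and exactly one factor is negative. In both cases $\Psi(k-s)\geq0$.

We next bound the sum. For $1\leq j\leq J/4$, telescoping gives
\[
\Big|\frac{Q(-j)}{Q(1-j)}\Big|=\Big|\frac{j+\tau_{\nu_0}}{j+\tau_J}\Big|\leq\frac{j+1}{J-1-j}\leq\frac12.
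\]
Thus $|Q(-j)|\leq2^{2-j}/(J-2)$, and these $j$ contribute at most $12/(J-2)\leq\frac14$. Since $J\geq50\ell\geq50$, we also have
\begin{equation}\label{eq:Tau}
\prod_{\nu=\nu_0}^{J-1}|\tau_\nu|\geq e^{-\ell}(J-2)!\geq e^{-\ell}J^{-2}(J/e)^J\geq(J/4)^J.
\end{equation}
If $j>J/4$, then $|j+\tau_\nu|\leq4j$ for each $\nu$. By \eqref{eq:R} and \eqref{eq:Tau},
\[
|\Psi(-j)|\leq\Big(\frac{16j}J\Big)^J\Big(\frac J{16j}\Big)^{2J}\leq4^{-J}\Big(\frac J{4j}\Big)^3.
\]
These $j$ contribute at most $4^{-J}J^3\leq\frac14$.

It remains to find $\sigma$. Write $T_d(2x-1)=\sum_ib_ix^i$. The $b_i$ alternate in sign, so $\sum_i|b_i|=T_d(3)\leq6^d$. Since $\sum_ib_i=1$,
\[
tR(t)=\frac\beta2\sum_ib_i\big(e^{it/L}-1\big),\qquad R(t)=\frac\beta2\sum_ib_i\int_0^{i/L}e^{tv}\,dv,
\]
in which $i$ runs from $0$ to $d$. Hence $R(t)$ and $(\tau_\nu-t)R(t)$ are Laplace transforms of signed measures on $[0,d/L]$, with total variations at most $6^d$ and $2J6^d$. Up to sign, $\Psi$ is a product of $2J$ such transforms, at most $J$ of the second kind, divided by $\prod_\nu\tau_\nu$. Convolution and \eqref{eq:Tau} give a measure on $[0,2Jd/L]=[0,32/d]$ of total variation at most $8^J6^{2Jd}\leq e^{6Jd}$.
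\end{proof}

For $z\geq0$, let $\xi_z$ have the gamma density $\psi_z(t)=t^{z-1/2}e^{-t}/\Gamma(z+\frac12)$. Suppose $u\geq0$ and $\E[u(\xi_0)]=1$. A change of variables shows that
\begin{equation}\label{eq:Density}
X\text{ has density }\frac{u(x^2/2)\,e^{-x^2/2}}{\sqrt{2\pi}}\quad\Longrightarrow\quad M_X(z)=\E[u(\xi_z)].
\end{equation}
We write $\nabla^2f(z)=f(z)-2f(z-1)+f(z-2)$.

\begin{lemma}\label{lem:Perturb}
There is an absolute constant $c_0>0$ with the following property. If $\ell\leq c_0s$, then there is a $1$-Lipschitz function $h$ on $[0,\infty)$ with $|h(0)|\leq1$ such that $f(z)=\E[h(\xi_z)]$ satisfies
\[
f(0)=f(1)=0,\qquad\nabla^2f(k)\geq0\quad\text{for admissible }k\geq2,\qquad f(s)\leq-\eta,
\]
in which $e^{-CD(\ell)}\leq\eta\leq1$.
\end{lemma}

\begin{proof}
Let $J$ be the least even integer with $J\geq50\ell$, and let $d=\lceil(s/J)^{1/3}\rceil$. If $c_0$ is small, then $s\geq1/c_0$ is large and $d\geq32$. With $\sigma$ from Lemma \ref{lem:Kernel}, define
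\[
h_0(t)=\int(t-se^v)_+\,\frac{d\sigma(v)}{\psi_s(se^v)}.
\]
For $0\leq v\leq32/d\leq1$, Stirling's formula gives
\[
\frac1{\psi_s(se^v)}\leq C\sqrt s\,e^{s(e^v-1-v)}\leq C\sqrt s\,e^{1024s/d^2}.
\]
Our choice of $d$ balances this cost against the total variation of $\sigma$: both $Jd$ and $s/d^2$ are at most $C\ell^{2/3}s^{1/3}$. Hence $h_0$ vanishes on $[0,s]$ and is $K$-Lipschitz, in which $K=\exp(C_1\ell^{2/3}s^{1/3})$ and $C_1$ does not depend on $c_0$. Decreasing $c_0$, we may assume $K\leq e^{s/4}$. Then $f_0(z)=\E[h_0(\xi_z)]$ satisfies
\begin{equation}\label{eq:Boundary}
|f_0(z)|\leq K\,\E(\xi_z-s)_+\leq Ke^{-s/2}\,\E[e^{\xi_z/2}]\leq Ce^{-s/4}\qquad\text{for }0\leq z\leq2.
\end{equation}

For $z\geq2$ we have $\psi_z''=\psi_z-2\psi_{z-1}+\psi_{z-2}$ and $\int(t-t_0)_+\psi_z''(t)\,dt=\psi_z(t_0)$. Therefore,
\[
\nabla^2f_0(z)=\int\frac{\psi_z(se^v)}{\psi_s(se^v)}\,d\sigma(v)=W(z)\Psi(z-s),\qquad W(z)=\frac{s^{z-s}\,\Gamma(s+\frac12)}{\Gamma(z+\frac12)}.
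\]
In particular, $\nabla^2f_0(k)\geq0$ for admissible $k\geq2$. Observe that $W(s)=1$ and $0<W(s-j)\leq1$ for integers $1\leq j\leq m$. Summing second differences along $\theta+\mathbb{Z}$, and using Lemma \ref{lem:Kernel} and \eqref{eq:Boundary}, we get
\begin{align*}
f_0(s)&=mf_0(\theta+1)-(m-1)f_0(\theta)+\sum_{j=0}^{m-2}(j+1)W(s-j)\Psi(-j)\\
&\leq-\tfrac12+Cse^{-s/4}.
\end{align*}
Finally, set
\[
h(t)=\frac1{2K}\Big(h_0(t)-f_0(0)-\big(f_0(1)-f_0(0)\big)\big(t-\tfrac12\big)\Big).
\]
Since $\E[\xi_z]=z+\frac12$, we have $f(0)=f(1)=0$ and $\nabla^2f=\nabla^2f_0/(2K)$. For small $c_0$, relation \eqref{eq:Boundary} ensures that $h$ is $1$-Lipschitz, $|h(0)|\leq1$ and $f(s)\leq-1/(8K)$. Take $\eta=1/(8K)$.
\end{proof}

If $\ell>c_0s$, then Lemma \ref{lem:Crude} gives an excess of at least $e^{-\ell-Cs}\geq e^{-CD(\ell)}$, and both parts of the theorem follow. We therefore assume $\ell\leq c_0s$. Take $h$, $f$ and $\eta$ from Lemma \ref{lem:Perturb}, and put $\epsilon=\eta/(4s^2)$. Then $\epsilon\leq\frac16$ and $\epsilon\eta\geq e^{-CD(\ell)}$. Note also that $|h(t)|\leq1+t$.

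\subsection{Proof of (a)}
The function $u(t)=1+\epsilon(t-\frac12-h(t))$ is positive, and \eqref{eq:Density} gives a symmetric $X$ with
\[
M_X(z)=1+\epsilon z-\epsilon f(z).
\]
The sequence $M_X(k)$ is positive and concave, hence log-concave. Moreover,
\[
M_X(s)\geq1+\epsilon s+\epsilon\eta,\qquad M_X(1)^s=(1+\epsilon)^s\leq1+\epsilon s+\epsilon^2s^2\leq2.
\]
Since $\epsilon^2s^2=\epsilon\eta/4$, relation \eqref{eq:Single} yields $A_p\geq1+\epsilon\eta/4$. \qed

\subsection{Proof of (b)}
Now take $u(t)=1+\epsilon h(t)+2\epsilon^2(t^2-3t+\frac34)$. Then
\[
u(t)\geq1-\epsilon-(1+6\epsilon)\epsilon t+2\epsilon^2t^2\geq1-\epsilon-\tfrac18(1+6\epsilon)^2>0,
\]
and \eqref{eq:Density} gives a symmetric $X$ with
\[
M(z):=M_X(z)=1+\epsilon f(z)+2\epsilon^2z(z-1).
\]
Let $\Delta_k=M(k)-M(k-1)$. We have $\Delta_1=0$ and $\Delta_{k+1}-\Delta_k\geq4\epsilon^2$ for $1\leq k\leq m-1$. We can obtain $\xi_k$ from $\xi_{k-1}$ by adding an independent standard exponential, so $|f(k)-f(k-1)|\leq1$. Hence $M(k)\geq1$ and $0\leq\Delta_k\leq\epsilon+4\epsilon^2s\leq2\epsilon$ for $1\leq k\leq m$. It follows that
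\[
M(k-1)M(k+1)-M(k)^2=M(k)(\Delta_{k+1}-\Delta_k)-\Delta_k\Delta_{k+1}\geq0
\]
for $1\leq k\leq m-1$. Also $M(k)\sim2\epsilon^2k^2$ as $k\to\infty$, so Lemma \ref{lem:Tail} applies. Since $M(1)=1$ and $M(s)\leq1-\epsilon\eta+2\epsilon^2s^2=1-\epsilon\eta/2$, we conclude that $B_p\geq1+\epsilon\eta/2$. \qed

\section{Proof of Theorem \ref{thm:Upper}}\label{sec:Upper}

In the next two lemmas, $q\in\{m,m-1\}$ and $x=s-q\in(0,2)$, while $\ell\geq1$ is any number satisfying
\begin{equation}\label{eq:Ell}
x|x-1|\leq8e^{-\ell}.
\end{equation}
We may take $\ell=\ell_B$ for either value of $q$, and $\ell=\ell_A$ when $q=m$.

\begin{lemma}\label{lem:Nodes}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<\kappa\leq c_1\ell$ and $n_j=\lceil\max(j,j^2/\kappa)\rceil$. For $d\geq3$, consider the $d$ nodes
\[
q+1,\quad q-n_0=q,\quad q-n_1,\quad\ldots,\quad q-n_{d-2}.
\]
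Let $\lambda_k$ be the value at $s$ of the Lagrange basis polynomial of the node $k$. Then
\[
\sum_{j=1}^{d-2}n_j|\lambda_{q-n_j}|\leq\frac1{100},\qquad\lambda_{q+1}>0,\qquad|\lambda_{q+1}-x|\leq\frac1{100}.
\]
\end{lemma}

\begin{proof}
We have $0\leq n_i-i^2/\kappa\leq\kappa+1$. The function $\max(t,t^2/\kappa)$ has slope at least $\max(1,t/\kappa)$ for $t>0$. Rounding up reduces a gap of length at least $1$ by at most half. Hence the nodes are distinct and $|n_i-n_j|\geq|i^2-j^2|/(4\kappa)$. For distinct $i,j\geq1$, these facts give
\[
\frac{\kappa(n_i+x)}{i^2}\leq1+\frac{(\kappa+2)^2}{i^2},\qquad
\frac{|i^2-j^2|}{\kappa|n_i-n_j|}\leq1+\frac{\kappa+1}{|n_i-n_j|}\leq1+\frac{4(\kappa+2)^2}{(i-j)^2}.
\]
Recall that $\prod_{i\geq1}(1+b^2/i^2)=\sinh(\pi b)/(\pi b)\leq e^{\pi b}$ for $b>0$. Moreover, with $N=d-2$,
\[
\prod_{\substack{1\leq i\leq N\\i\neq j}}\frac{i^2}{|i^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\leq2.
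\]
Therefore,
\[
n_j|\lambda_{q-n_j}|=\frac{x|x-1|}{n_j+1}\prod_{\substack{1\leq i\leq N\\i\neq j}}\frac{n_i+x}{|n_i-n_j|}\leq8e^{-\ell}\cdot\frac\kappa{j^2}\cdot2e^{5\pi(\kappa+2)}.
\]
The sum over $j$ is at most $Cc_1\ell e^{-(1-5\pi c_1)\ell}$, which is at most $\frac1{100}$ for small $c_1$. Next, $\lambda_{q+1}=\prod_{i=0}^N\frac{x+n_i}{1+n_i}>0$. Interpolation is exact for $z\mapsto z-q$, so $\lambda_{q+1}-x=\sum_jn_j\lambda_{q-n_j}$.
\end{proof}

A \emph{moment function} is a function $Y(z)=\int y^z\,d\mu(y)$ which is finite for all $z\geq2$, in which $\mu$ is a nonzero positive measure on $(0,\infty)$. It is log-convex, its even derivatives are nonnegative, and it extends holomorphically to $\operatorname{Re}z>2$ with $|Y(z)|\leq Y(\operatorname{Re}z)$. We call a moment function $Z$ \emph{regular} if
\[
Z(k-1)Z(k+1)\leq e^{12/k}Z(k)^2\qquad\text{for all integers }k\geq3.
\]
For instance, $g$ is regular because $g(k-1)g(k+1)/g(k)^2=\frac{2k+1}{2k-1}\leq e^{2/k}$.

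The next lemma is the key estimate. It places no growth restriction on the numerator $Y$, which allows us to handle the heavy tails in $\Cp$.

\begin{lemma}\label{lem:Key}
There are absolute constants $s_0,c>0$ with the following property. Suppose $s\geq s_0$. Let $\phi=Y/Z$, in which $Y$ and $Z$ are moment functions and $Z$ is regular. Put
\[
\Lambda=\max_{2\leq k<q}|\phi(k+1)-\phi(k)|,\qquad\varepsilon=e^{-cD(\ell)}.
\]
Then there is a number $w>0$ with $|w-x|\leq\frac1{10}$ such that
\begin{align*}
\phi(s)&\leq(1+\varepsilon)\phi(q)+w\big(\phi(q+1)-\phi(q)\big)+\tfrac1{10}\Lambda&&\text{if }q=m,\\
\phi(s)&\geq(1-\varepsilon)\phi(q)+w\big(\phi(q+1)-\phi(q)\big)-\tfrac1{10}\Lambda&&\text{if }q=m-1.
\end{align*}
\end{lemma}

\begin{proof}
We first choose a small constant $c_2$, and then a large $s_0$. Let $\kappa=c_1\min(\ell,s)$, let $d$ be the largest even integer not exceeding $c_2\kappa^{2/3}s^{1/3}$, and let $\rho=\sqrt{ds}$. Since $c_1\leq\kappa\leq s$, we have $4\leq d\leq c_2s$ and $\rho\leq\sqrt{c_2}\,s$. Use the nodes of Lemma \ref{lem:Nodes}. Their distance from $s$ is at most
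\[
n_{d-2}+2\leq2d+d^2/\kappa\leq3\sqrt{c_2}\,\rho\leq\rho.
\]
Let $k_*$ be the smallest node, and define
\[
F(z)=b^{s-z}\,\frac{Z(z)}{Z(s)},\qquad b=\frac{Z(k_*+1)}{Z(k_*)}.
\]
Then $F$ is a regular moment function with $F(s)=1$ and $F(k_*)=F(k_*+1)$. By log-convexity, $F$ is nondecreasing on the integers $k\geq k_*$.

Summing the regularity inequality from $k_*$ gives $|\log(F(k+1)/F(k))|\leq96\rho/s$ for integers $k$ with $|k-s|\leq3\rho$, since $3\rho\leq s/2$. By convexity, $|(\log F)'|\leq96\rho/s$ on $[s-2\rho,s+2\rho]$. Thus $F\leq e^{192d}$ on this interval, and $F(q),F(q+1)\in[0.99,1.01]$ for small $c_2$. Cauchy's estimate now gives $|F^{(d)}|/d!\leq e^{192d}\rho^{-d}$ on $[s-\rho,s+\rho]$.

Let $\omega=\prod_k(s-k)$ and $w_k=\lambda_kF(k)$, in which $k$ runs over the nodes. By \eqref{eq:Ell}, we have $|\omega|\leq8e^{-\ell}(3\sqrt{c_2}\,\rho)^{d-2}$. For small $c_2$, the Lagrange remainder formula for $F$ yields
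\begin{equation}\label{eq:Mass}
\Big|1-\sum_kw_k\Big|\leq|\omega|\,e^{192d}\rho^{-d}\leq e^{-\ell-d}\leq e^{-cD(\ell)}.
\end{equation}
The last step holds because $D(\ell)\leq Cd$ if $\ell\leq s$, and $D(\ell)\leq2\ell$ otherwise.

The product $F\phi$ is also a moment function, so its $d$th derivative is nonnegative. Its interpolation error $\phi(s)-\sum_kw_k\phi(k)$ is therefore zero or has the sign of $\omega$. This sign is negative if $q=m$ and positive if $q=m-1$. Finally, put $w=w_{q+1}$ and write
\[
\sum_kw_k\phi(k)=\phi(q)\sum_kw_k+w\big(\phi(q+1)-\phi(q)\big)+\sum_{j\geq1}w_{q-n_j}\big(\phi(q-n_j)-\phi(q)\big).
\]
By Lemma \ref{lem:Nodes}, we have $w>0$ and $|w-x|\leq\frac1{10}$, and the last sum has modulus at most $F(q)\Lambda/100$. Together with \eqref{eq:Mass}, this proves the lemma.
\end{proof}

For $s<s_0$ we use H\"older's inequality instead. If $\phi=Y/Z$ is a quotient of moment functions and $Y(m),Z(m)<\infty$, then
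\begin{equation}\label{eq:Holder}
\phi(s)\leq\phi(m)^{1-\theta}\phi(m+1)^\theta\,I(Z),\qquad I(Z)=\frac{Z(m)^{1-\theta}Z(m+1)^\theta}{Z(s)}.
\end{equation}
In this range $D(\ell)\leq s_0+\ell$, so it suffices to prove bounds of the form $1+Ce^{-\ell}$.

\subsection{Proof of (a)}
Let $X\in\Cm$, $Y(z)=\E|X|^{2z}$ and $Z(z)=\E|S|^{2z}$. Since $S\in\Cm$,
\begin{equation}\label{eq:Reg}
Z(k-1)Z(k+1)\leq\frac{2k+1}{2k-1}Z(k)^2\qquad\text{for }k\geq1,
\end{equation}
so $Z$ is regular. In \eqref{eq:Balls}, adding a ball to a box which holds $\alpha\leq k$ balls multiplies $\Pi_k$ by
\[
\frac{M_X(\alpha+1)}{M_X(\alpha)}\geq\frac{M_X(k+1)}{M_X(k)}.
\]
Hence the sequence $\phi(k)=M_X(k)/M_S(k)$ is nonincreasing and at most $1$.

If $s\geq s_0$, then apply Lemma \ref{lem:Key} with $q=m$ and $\ell=\ell_A$. Since $\Lambda\leq1-\phi(m)$,
\[
\phi(s)\leq(1+\varepsilon)\phi(m)+\tfrac1{10}\big(1-\phi(m)\big)\leq1+\varepsilon.
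\]
Suppose $s<s_0$. Log-convexity of $Z$ gives the two bounds
\[
Z(s)\geq Z(m)\Big(\frac{Z(m)}{Z(m-1)}\Big)^\theta,\qquad Z(s)\geq Z(m+1)\Big(\frac{Z(m+1)}{Z(m+2)}\Big)^{1-\theta}.
\]
By \eqref{eq:Reg}, it follows that $I(Z)\leq3^{\min(\theta,1-\theta)}\leq1+Ce^{-\ell_A}$. Now use \eqref{eq:Holder}. \qed

\subsection{Proof of (b)}
Let $X\in\Cp$ have unit variance. Write $M=M_X$ and $\Delta_k=M(k)-M(k-1)$, so that $0=\Delta_1\leq\Delta_2\leq\cdots$. Neither $X$ nor $S$ need have a regular moment function. We get around this by removing the contributions of the individual summands.

We may assume that $a$ has at least two nonzero entries. Then $\chi(z)=\sum_i|a_i|^{2z}<1$ for $z>1$. Define $\phi$ by
\begin{equation}\label{eq:Split}
M_S(z)=\chi(z)M(z)+\big(1-\chi(z)\big)\phi(z).
\end{equation}

\begin{lemma}\label{lem:Off}
We have $\phi=Y/Z$ on $[2,\infty)$, in which $Y$ is a moment function and
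\[
Z(z)=\frac{(1-\chi(z))\,g(z)}{2z(2z-1)(2z-2)(2z-3)}
\]
is a regular moment function. Moreover, for all integers $k\geq2$,
\[
1\leq\phi(k)\leq M(k-1),\qquad0\leq\phi(k+1)-\phi(k)\leq2\Delta_k.
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=|t|^{2z}$ with $z\geq2$. For $u,v\geq0$, two applications of the integral formula for a second difference give
\[
\frac14\sum_{\pm,\pm}\Phi(\pm u\pm v)-\Phi(u)-\Phi(v)=\frac14\iint(u-|t|)_+(v-|t'|)_+\Phi^{(4)}(t+t')\,dt\,dt'.
\]
Take $u=|a_1X_1+\cdots+a_{i-1}X_{i-1}|$ and $v=|a_iX_i|$, take expectations, and sum over $i$. We find that
\[
Y(z):=\frac{\E|S|^{2z}-\chi(z)\E|X|^{2z}}{2z(2z-1)(2z-2)(2z-3)}=\int_{\mathbb{R}}|t|^{2z-4}\,d\nu(t),
\]
in which $\nu$ is a nonzero, positive, absolutely continuous measure which does not depend on $z$. Thus $Y$ is a moment function. Replacing $X$ by $G$ turns $Y$ into $Z$, so $Z$ is a moment function too. By \eqref{eq:Split}, we have $\phi=Y/Z$.

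Consider $Z(k-1)Z(k+1)/Z(k)^2$ for $k\geq3$. The factor $1-\chi$ is concave and contributes at most $1$. The factor $g$ contributes at most $e^{2/k}$. Each of the four linear factors contributes at most $1+4/(k^2-4)\leq e^{12/(5k)}$. Hence $Z$ is regular.

Let $\Omega_k$ be the event that the first $k$ balls in \eqref{eq:Balls} occupy at least two boxes. Then $\phi(k)=\E[\Pi_k\mid\Omega_k]$. On $\Omega_k$, log-convexity gives $1\leq\Pi_k\leq M(1)M(k-1)=M(k-1)$, as in \cite[Lemma 5.2]{CS}. On this event each box holds at most $k-1$ balls, so the next ball multiplies $\Pi_k$ by a number in $[1,M(k)/M(k-1)]$. Therefore,
\[
0\leq\E[\Pi_{k+1}\mid\Omega_k]-\phi(k)\leq\Delta_k.
\]
On $\Omega_{k+1}\setminus\Omega_k$ we have $\Pi_{k+1}=M(k)$, and
\[
0\leq M(k)-\phi(k)\leq M(k)-1\leq k\Delta_k.
\]
For $1\leq j\leq k+1$, consider the event that ball $j$ is alone and the other $k$ balls share a box. These events are disjoint, equally likely, and contained in $\Omega_{k+1}$. The last one is $\Omega_{k+1}\setminus\Omega_k$, whose conditional probability given $\Omega_{k+1}$ is thus at most $1/(k+1)$. Averaging the two displays completes the proof.
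\end{proof}

Suppose $s\geq s_0$, and let $\ell=\ell_B$. Apply Lemma \ref{lem:Key} to $\phi$ with $q=m$. By Lemma \ref{lem:Off}, both $\Lambda$ and $\phi(m+1)-\phi(m)$ lie in $[0,2\Delta_m]$. Hence
\begin{align*}
\phi(s)&\leq\varepsilon\phi(m)+(1-\theta)\phi(m)+\theta\phi(m+1)+\tfrac25\Delta_m\\
&\leq(1+\varepsilon)M(m-1)+\big(\theta+\tfrac25\big)\Delta_m.
\end{align*}
Next apply Lemma \ref{lem:Key} to $M(z)=\E|X|^{2z}/g(z)$ with $q=m-1$. Here $x=1+\theta$ and $\Lambda\leq\Delta_m$, so
\[
M(s)\geq(1-\varepsilon)M(m-1)+\big(\theta+\tfrac45\big)\Delta_m.
\]
Therefore, $\phi(s)\leq\frac{1+\varepsilon}{1-\varepsilon}M(s)$. Since $\varepsilon\leq e^{-c}$, relation \eqref{eq:Split} gives $M_S(s)\leq(1+C\varepsilon)M(s)$, as required.

Suppose $2<s<s_0$. The function $1-\chi$ is log-concave, and $\log(Z/(1-\chi))$ is a fixed Lipschitz function on $[2,s_0+1]$. Thus $I(Z)\leq C^\theta$, and \eqref{eq:Holder} gives $\phi(s)\leq C^\theta M(m)$. On the other hand,
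\[
\E|X|^p\geq\E[X^{2m}]\Big(\frac{\E[X^{2m}]}{\E[X^{2m-2}]}\Big)^\theta\geq M(m)g(m)(2m-1)^\theta
\]
and $g(s)\leq g(m)(2m+1)^\theta$. Hence $M(s)\geq3^{-\theta}M(m)$, and \eqref{eq:Split} gives $M_S(s)\leq(1+C\theta)M(s)$.

Finally, suppose $1<s<2$. Condition on the $|X_i|$ and apply Haagerup's inequality \cite{Haagerup}, which is the Gaussian bound for random signs. Jensen's inequality then gives
\[
\E|S|^p\leq\gamma_p^p\,\E\Big(\sum_ia_i^2X_i^2\Big)^s\leq\gamma_p^p\,\E|X|^p\leq3^\theta\,\E|X|^p.
\]
Since $\theta=4e^{-\ell_B}$, the proof is complete. \qed

\section{Closing remarks}\label{sec:Closing}

\subsection{The constant in the exponent}
Theorems \ref{thm:Lower} and \ref{thm:Upper} show that $-p^{-1/3}\log(A_p-1)$ stays between two positive constants for large odd $p$. We do not know whether it converges. Nor do we know whether the four constants have a common rate.

\subsection{Extremal distributions}
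By Theorem \ref{thm:Exact} and Lemma \ref{lem:GH}, a Gauss--Hermite variable attains $A_p$ for non-even $p\in(2,8)$. It would be interesting to find the full range of $p$ for which this happens, and to decide whether $A_p=A_p'$ and $B_p=B_p'$. The last display of Section \ref{sec:Upper} shows that $B_p=B_p'=\gamma_p^p$ for $2<p<4$.

\begin{thebibliography}{99}

\bibitem{BT} M. Bun and J. Thaler, \emph{Dual lower bounds for approximate degree and Markov--Bernstein inequalities}, arXiv:1302.6191.

\bibitem{CS} \'A. Ch\'avez and S. Sheng, \emph{Stability of Khintchine-type inequalities via log-monotonicity}, arXiv:2606.19313 (2026).

\bibitem{CR} D. Coppersmith and T. J. Rivlin, \emph{The growth of polynomials bounded at equally spaced points}, SIAM J. Math. Anal. \textbf{23} (1992), 970--983.

\bibitem{DP} H. Davenport and G. P\'olya, \emph{On the product of two power series}, Canad. J. Math. \textbf{1} (1949), 1--5.

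\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz, \emph{Gaussian mixtures: entropy and geometric inequalities}, Ann. Probab. \textbf{46} (2018), 2908--2945.

\bibitem{GQ} P. Gao and J. Qian, \emph{Fourth-moment geometry of Rademacher sums}, arXiv:2608.17802 (2026).

\bibitem{Haagerup} U. Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. \textbf{70} (1981), 231--283.

\bibitem{HNT} A. Havrilla, P. Nayar and T. Tkocz, \emph{Khinchin-type inequalities via Hadamard's factorisation}, Int. Math. Res. Not. (2023), no. 3, 2429--2445.

\bibitem{HT} A. Havrilla and T. Tkocz, \emph{Sharp Khinchin-type inequalities for symmetric discrete uniform random variables}, Israel J. Math. \textbf{246} (2021).

\bibitem{Jakimiuk} J. Jakimiuk, \emph{Stability of Khintchine inequalities with optimal constants between the second and the $p$-th moment for $p\geq3$}, Bernoulli \textbf{32} (2026), 2524--2542.

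\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky, \emph{Inclusion-exclusion: exact and approximate}, Combinatorica \textbf{16} (1996), 465--477.

\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{LO} R. Lata{\l}a and K. Oleszkiewicz, \emph{A note on sums of independent uniformly distributed random variables}, Colloq. Math. \textbf{68} (1995), 197--206.

\bibitem{NO} P. Nayar and K. Oleszkiewicz, \emph{Khinchine type inequalities with optimal constants via ultra log-concavity}, Positivity \textbf{16} (2012), 359--371.

\bibitem{Spalek} R. \v{S}palek, \emph{A dual polynomial for OR}, arXiv:0803.4516 (2008).

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{Walkup} D. W. Walkup, \emph{P\'olya sequences, binomial convolution and the union of random sets}, J. Appl. Probab. \textbf{13} (1976), 76--85.

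\end{thebibliography}

\end{document}
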